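\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\bP}{\mathbf{\Psi}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}

\begin{document}

\title{The Optimal Error of Sampling Vectors and Tensors with Random Factor Matrices, and the Price of the Frame Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
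\maketitle

\begin{abstract}
This paper determines the smallest mean square error (MSE) that sensor selection can achieve in a random linear inverse problem. When $L$ rows of an $N\times K$ Gaussian matrix are selected, the optimum is $(1+o(1))KH^{-1/2}\varphi((L-K)/\sqrt H)$, where $H=\log\binom NK$ and $\varphi$ is an explicit function with $\varphi(0)=3\sqrt3/8$. The formula holds for all budgets simultaneously. For $N$ proportional to $K$, it extends to every well-conditioned factor matrix with a uniformly random column space. At $L=K$ the optimum then lies a factor of order $\sqrt K$ below the volume sampling bound. We also determine the error of the fast Frank-Wolfe algorithm (FFW) and of the exact minimizer of the frame potential on Gaussian matrices. Both are asymptotically optimal if and only if $L-K\gg\sqrt K$, and we compute their limiting approximation factor throughout the transition. For Kronecker-structured sampling of tensors, we obtain the optimal MSE and show that both samplers can lose a polynomial factor even under linear oversampling.
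\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} vector and tensor signals depend linearly on a small number of parameters, so they can be recovered by least squares from a few of their entries. Under noise, the mean square error (MSE) of the recovery depends on which entries are measured. A sampler is judged by its approximation factor, the ratio between its error and the error of the best selection. The best selection cannot be computed at realistic sizes. As a result, the true approximation factor has been unknown even for the random matrices on which samplers are routinely tested.

For vectors, the standard methods are convex relaxation \cite{JB} and greedy search \cite{RCV,JSL}. Ranieri, Chebira and Vetterli \cite{RCV} proposed to minimize the frame potential (FP) in place of the MSE. Their MSE guarantee assumes that all $L$-row submatrices are well conditioned. Ortiz-Jim\'enez et al.\ \cite{OJ} carried the FP over to tensors. Li, Liang, Zhou and Xie \cite{FFW} then introduced the fast Frank-Wolfe algorithm (FFW), which ranks the $N$ rows of an $N\times K$ matrix once, at cost $\mathcal O(NK^2)$; an adaptive successor appears in \cite{LXZ}. The guarantees in \cite{FFW} concern the FP and require a sign condition. For general matrices the evidence is experimental, with the best of many random subsets standing in for the optimum.

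Worst-case theory leaves a wide gap when there are few sensors. Volume sampling selects $L$ rows of a matrix $\bP$ with
\begin{equation}\label{eq:vol}
\MSE\le\frac{N-K+1}{L-K+1}\,\|\bP^\dagger\|_F^2
\end{equation}
\cite{AB}. Kozyrev and Osinsky \cite{KO} give fast algorithms for orthonormal columns and report this as the best known bound. If repetitions are allowed, the convex relaxation can be rounded at a loss of $L/(L-K+1)$ \cite{NST,LWZ}. For a Gaussian matrix with $N=2K$ and $L=K$, these results place the optimal MSE somewhere between order $1$ and order $K$. The \emph{worst} square submatrix of a Gaussian matrix was recently analyzed by Shmalo \cite{Sh}. Sampling asks for the best one, which is governed by the opposite tail.

Our results are as follows. First, we find the optimal MSE of a Gaussian factor matrix, with its exact leading constant, at every budget (Theorem~\ref{th:opt}). In the example above it is $(0.551\ldots+o(1))\sqrt K$. Theorem~\ref{th:haar} turns this into the sharp counterpart of \eqref{eq:vol} for generic well-conditioned matrices. Second, we compute the approximation factor of FFW and of the exact FP minimizer, with no sign condition (Theorem~\ref{th:fp}). This proves that FFW is near-optimal under sufficient oversampling and locates the point where it stops being so. Near $L=K$, a pivoting method of the same cost is better by a logarithmic factor (Theorem~\ref{th:alg}). Third, we find the optimum for tensors and show that the FP drives most modes to the budget $L_r=K_r$, where it performs worst (Theorem~\ref{th:tensor}).

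Several ingredients come from earlier work. Wishart matrices weighted by the trace of their inverse were studied through Painlev\'e equations by Chen and Its \cite{CI} and through Coulomb gas methods by Texier and Majumdar \cite{TM}. We derive the estimates we need directly. Combining a second moment bound with concentration goes back to Frieze \cite{Fr}. The row deletion in Lemma~\ref{lem:repair} is the volume sampling argument of Guruswami and Sinop \cite{GS}.

\section{Problem Statements}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $(\cdot)^\dagger$ for the pseudoinverse. Logarithms are natural. A matrix is \emph{Gaussian} if its entries are independent standard real normals. The positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on the dimensions. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

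Let $\bP\in\mathbb R^{N\times K}$ have rows $\bp_n^T$, $n\in\cN=\{1,\dots,N\}$. For $\cL\subseteq\cN$, let $\bP(\cL)$ consist of the rows in $\cL$, and let $\mb T(\cL)=\bP(\cL)^T\bP(\cL)$. Suppose that the entries of $\bP\boldsymbol g$ in $\cL$ are observed in white noise of unit variance. The least-squares error for $\boldsymbol g$, its optimum and the frame potential are
$$
\MSE(\cL)=\tr\mb T(\cL)^{-1},\qquad \OPT_L=\min_{|\cL|=L}\MSE(\cL),\qquad \FP(\cL)=\tr\mb T(\cL)^2 .
$$
Adding rows never increases the MSE. The \emph{FP minimizer} is the $L$-set with the smallest frame potential. \emph{FFW} \cite[Algorithm 1]{FFW} returns the $L$ rows with the smallest scores $d_n=\sum_{k\in\cN}\langle\bp_n,\bp_k\rangle^2$.

A tensor signal of order $R$ has the form $(\bP_1\otimes\cdots\otimes\bP_R)\boldsymbol g$ with $\bP_r\in\mathbb R^{N_r\times K_r}$. A Kronecker-structured sampler \cite{OJ} selects $L_r\ge K_r$ rows in mode $r$, subject to $\sum_rL_r=L$. Its MSE and its FP are the products of those of the modes. For tensors, FFW \cite[Algorithm 2]{FFW} divides the scores of each mode by their sum and keeps the $K_r$ smallest in mode $r$. It spends the rest of the budget on the smallest remaining scores.

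Until Section~\ref{sec:tensor} we take $R=1$. We fix $\eta>0$ and assume
\begin{equation}\label{eq:regime}
K\to\infty,\qquad N\ge(1+\eta)K,\qquad \log N=o(K).
\end{equation}
Put $t=L-K$, $H=\log\binom NK$ and $h=\sqrt H$. Since $K\log(N/K)\le H\le K\log(eN/K)$, we have $cK\le H=o(K^2)$. For $\gamma>\tau\ge0$, define
\begin{equation}\label{eq:muI}
\mu(\tau,\gamma)=\frac{3\gamma-\tau}{2\gamma^2},\qquad
I(\tau,\gamma)=\frac18\int_\tau^\gamma(y-\tau)\Big(3-\frac{2\tau}y\Big)dy .
\end{equation}
As $\gamma$ grows, $\mu$ decreases from $1/\tau$ to $0$ and $I$ increases from $0$ to $\infty$. Let $\gamma_\tau$ solve $I(\tau,\gamma_\tau)=1$, and set
\begin{equation}\label{eq:phi}
\varphi(\tau)=\mu(\tau,\gamma_\tau),\qquad m^\star(N,K,L)=\frac Kh\,\varphi\Big(\frac th\Big).
\end{equation}
From \eqref{eq:muI}, $\gamma_0=4/\sqrt3$ and $4/\sqrt3\le\gamma_\tau-\tau\le4$. The function $\varphi$ is continuous and positive, $\varphi(0)=3\sqrt3/8$, $\tau\varphi(\tau)<1$, and $\tau\varphi(\tau)\to1$ as $\tau\to\infty$. In particular, $m^\star$ is of order $K/(t+h)$.

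\section{Preliminaries}
For $\mb X\in\mathbb R^{L\times K}$, write $\mb T=\mb X^T\mb X$ and $m=m(\mb X)=\tr\mb T^{-1}$. We use the following standard facts.
\begin{itemize}
\item[(F1)] A $\Lambda$-Lipschitz function of a Gaussian matrix deviates from its median by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$. Hence the $D$-neighborhood of a set of probability at least $c$ has probability at least $1-\eps$, for some $D=D(c,\eps)$. For a uniform element of $SO(K)$, the deviation bound about the mean is $2e^{-cKx^2/\Lambda^2}$. Distances are Frobenius distances \cite{Le}.
\item[(F2)] The singular values of an $n\times K$ Gaussian matrix lie in $[|\sqrt K-\sqrt n|-x,\sqrt K+\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. The vector of ordered singular values is a $1$-Lipschitz function of the matrix (Mirsky's inequality).
\item[(F3)] For Gaussian $\mb X$, the ordered singular values have density proportional to $\prod_{i<j}(\sigma_j^2-\sigma_i^2)\prod_i\sigma_i^te^{-\sigma_i^2/2}$ \cite{Mu}. If $t\ge4$, then $\E m=K/(t-1)$ and $\Var m=2K(L-1)/(t(t-1)^2(t-3))$ \cite{vR}.
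\item[(F4)] Under a density $e^{-U}$ on a convex domain with $\nabla^2U\succ0$, one has $\Var f\le\E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle$ \cite{BL}.
\end{itemize}

\subsection{One Submatrix with an Unusually Small Error}
For Gaussian $\mb X$ and $\theta>0$, let $Z(\theta)=\E e^{-\theta m/2}$. Let $\Pb_\theta$ be the law with density $e^{-\theta m/2}/Z(\theta)$ relative to the Gaussian law. A bar denotes the mean under $\Pb_\theta$. The weight is decreasing in $m$, and $1/Z(\theta)=\E_\theta e^{\theta m/2}$. With Jensen's inequality, these observations give
\begin{equation}\label{eq:jensen}
\bar m\le\E m,\qquad \theta\bar m/2\le-\log Z(\theta).
\end{equation}

\begin{lemma}\label{lem:loop}
Let $z>0$ and $s=\tr(\mb T+z\mb I)^{-1}$. Then $\Var_\theta m\le4\bar m/(3\theta)$, and
\begin{equation}\label{eq:loop}
t\bar s+z\bar s^2+\frac\theta z(\bar m-\bar s)=K+\varrho,\qquad -\Big(z+\frac{4z}{3\theta}\Big)\bar m\le\varrho\le\bar s .
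\end{equation}
\end{lemma}
\begin{IEEEproof}
The functions $-\log(\sigma_j\pm\sigma_i)$ are convex. So under $\Pb_\theta$, the negative log-density of the ordered singular values has Hessian at least $\diag(3\theta\sigma_i^{-4})$. The $\sigma_i$-derivatives of $m$ and $s$ are at most $2\sigma_i^{-3}$ in absolute value. By (F4), both variances are at most $4\bar m/(3\theta)$.

Let $\mb R=(\mb T+z\mb I)^{-1}$ and consider the vector field $V=\mb X\mb R$. From $dV=d\mb X\,\mb R-\mb X\mb R(d\mb X^T\mb X+\mb X^Td\mb X)\mb R$ we get
\begin{equation}\label{eq:div}
\dv V=Ls-\tr(\mb T\mb R^2)-s\tr(\mb T\mb R)=ts+zs^2-\tr(\mb T\mb R^2),\qquad \langle V,\mb X\rangle=K-zs .
\end{equation}
The derivative of $m$ along $V$ is $-2\tr(\mb T^{-1}\mb R)=-2(m-s)/z$. The weight $e^{-\theta m/2}$, extended by zero to singular matrices, is Lipschitz. Gaussian integration by parts therefore gives
$$
\E_\theta\big[\dv V-\langle V,\mb X\rangle+\theta(m-s)/z\big]=0 .
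$$
This is \eqref{eq:loop} with $\varrho=\E_\theta\tr(\mb T\mb R^2)-z\Var_\theta s-z\bar s$. The bounds on $\varrho$ follow from the variance bound and $0\le\tr(\mb T\mb R^2)\le s\le m$.
\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
Suppose that $t/h\to\tau<\infty$. Fix $\gamma>\tau$, and put $\beta=\gamma^2(\gamma-\tau)/2$, $\theta=\beta h^3/K$, $\mu=\mu(\tau,\gamma)$ and $I=I(\tau,\gamma)$. Then:
\begin{itemize}
\item[(i)] $hm/K\to\mu$ in $\Pb_\theta$-probability;
\item[(ii)] $\log Z(\theta)=-(\beta\mu/2+I+o(1))H$;
\item[(iii)] $\Pb_\theta(\lambda_{\min}(\mb T)\ge c_0H/K)\to1$ for some constant $c_0>0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Let $x=\theta\bar m/H$. For $y>0$, take $z=\theta/(yh)$ in \eqref{eq:loop}, multiply by $z/H$ and complete the square. Since $h\to\infty$ and $h=o(K)$, we obtain
\begin{equation}\label{eq:square}
(1+o(1))\,x=\frac\beta y+\frac{(y-t/h)^2}4-q(y)^2,\qquad q(y)=\frac{z\bar s}h-\frac{y-t/h}2,
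\end{equation}
uniformly for $y$ in compact subsets of $(0,\infty)$. The function $\beta/y+(y-\tau)^2/4$ attains its minimum $\beta\mu$ at $y=\gamma$. Thus $\limsup x\le\beta\mu$.

For the reverse inequality we show that $q$ changes sign. Since $0\le z\bar s/h\le x/y$, we have $q(y)<0$ for a large fixed $y$. For a small fixed $y$, we have $q(y)\ge-y/2$, while \eqref{eq:square} gives $q(y)^2\ge\beta/y-2x>y^2/4$. Hence $q(y)>0$ there. Evaluating \eqref{eq:square} at a zero of the continuous function $q$ gives $\liminf x\ge\beta\mu$. So $h\bar m/K\to\mu$. By Lemma~\ref{lem:loop}, $\Var_\theta m/\bar m^2=\mathcal O(1/H)$, and (i) follows.

(ii) We integrate $\frac{d}{d\theta}\log Z=-\bar m/2$, treating small parameters separately. For an arbitrary $\theta>0$, \eqref{eq:loop} with $z=\theta(K\theta)^{-1/3}$ gives
\begin{equation}\label{eq:apriori}
\theta\bar m\le zK+(\theta+z)\bar s-z^2\bar s^2\le zK+\tfrac14(1+\theta/z)^2\le\tfrac32(K\theta)^{2/3}+\tfrac12 .
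\end{equation}
Also $m\le\sum_{i\le K}\rho_i^{-2}$, where $\rho_i$ is the distance of row $i$ from the span of the other rows among the first $K$. Each $\rho_i$ is the absolute value of a standard normal. So all of them exceed $1/K$ with probability at least $1/5$, and $Z(K^{-3})\ge c$. Integrating \eqref{eq:apriori} shows that $-\log Z(\beta_0h^3/K)\le C\beta_0^{2/3}H+C\log K$ for small fixed $\beta_0>0$.

The map $\gamma\mapsto\beta$ is a bijection from $(\tau,\infty)$ to $(0,\infty)$, so we may regard $\mu$ as a function of $\beta$. Apply bounded convergence on $[\beta_0,\beta]$ and then let $\beta_0\to0$. This gives
$$
-\frac{\log Z(\theta)}H\to\frac12\int_0^\beta\mu(\beta')\,d\beta'=\frac{\beta\mu}2+\frac12\int_\tau^\gamma\frac{y^2(y-\tau)}2\cdot\frac{3y-2\tau}{2y^3}\,dy=\frac{\beta\mu}2+I .
$$

(iii) Let $a=H/K$, so that $a\le h$ for large $K$. List the eigenvalues of $\mb T$ in random order, condition on $\lambda_2,\dots,\lambda_K$, and put $b_i=a/\lambda_i$. By (i), it suffices to consider $\sum_{i\ge2}b_i\le(\mu+1)h$. The conditional density of $\lambda_1/a$ at $x$ is proportional to
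$$
x^{(t-1)/2}e^{-ax/2-\beta h/(2x)}\prod_{i\ge2}|1-b_ix| .
$$
For $c_0\le1$, its integral over $(0,c_0]$ is at most $2e^{-\beta h/(2c_0)+(\mu+1)h}$. Next, $\int_1^2\log|1-bx|\,dx\ge-16b$ for all $b>0$. Indeed, for $b\le1/4$ the integrand is at least $-4b$, and for $b>1/4$ the integral is at least $\log b-1-\log2\ge-4$. By Jensen's inequality, the integral of the displayed function over $[1,2]$ is at least $e^{-Ch}$. For small $c_0$, the conditional probability of $\lambda_1\le c_0a$ is therefore at most $e^{-h}$. A union bound over the eigenvalues proves (iii), because $Ke^{-h}\to0$.
\end{IEEEproof}

\subsection{Two Submatrices with Common Rows}
The events in Lemma~\ref{lem:tilt} have Gaussian probability $e^{-\Theta(H)}$. The next lemma shows that they are nevertheless weakly correlated, even when two submatrices share most of their rows.

\begin{lemma}\label{lem:overlap}
In the setting of Lemma~\ref{lem:tilt}, fix $\delta\in(0,1)$. Let $\bP$ be Gaussian, and let $\cL,\cL'$ be $L$-sets with $n\le(1-\delta)K$ common elements. Then
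$$
\E\,e^{-\theta(\MSE(\cL)+\MSE(\cL'))/2}\le C\exp(CnH^2/K^3)\,Z(\theta)^2 .
$$
\end{lemma}
\begin{IEEEproof}
Assume $n\ge1$, since $n=0$ is trivial. Let $\alpha_1,\dots,\alpha_n$ be the squared singular values of the block of common rows. For a Gaussian $\mb Y\in\mathbb R^{(L-n)\times K}$, put
$$
\mb T=\diag(\alpha_1,\dots,\alpha_n,0,\dots,0)+\mb Y^T\mb Y,\qquad m=\tr\mb T^{-1},\qquad \Phi(\alpha)=\E_{\mb Y}e^{-\theta m/2}.
$$
By rotation invariance, $\E\Phi=Z(\theta)$ and the quantity to be bounded is $\E\Phi^2$. Let $u=\theta/2-\log\Phi>0$. We first prove
\begin{equation}\label{eq:self}
0\le-\partial u/\partial\alpha_j\le u/\alpha_j^2 .
\end{equation}
Let $\boldsymbol y$ be column $j$ of $\mb Y$, and let $\mb Y_-$ consist of the other columns. Let $\mb T_-$ be $\mb T$ without row and column $j$. Block inversion gives
$$
m=\tr\mb T_-^{-1}+\Delta,\qquad
\Delta=\frac{1+\|\mb T_-^{-1}\mb Y_-^T\boldsymbol y\|^2}{\alpha_j+\boldsymbol y^T(\mb I-\mb Y_-\mb T_-^{-1}\mb Y_-^T)\boldsymbol y}.
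$$
Because $\mb Y_-^T\mb Y_-\preceq\mb T_-$, the denominator is at least $\alpha_j$, and the numerator has $\boldsymbol y$-mean at most $1+\tr\mb T_-^{-1}$. In particular, $0\le-\partial m/\partial\alpha_j\le\Delta/\alpha_j$.

Let $\E'$ denote the mean after weighting the law of $\mb Y$ by $e^{-\theta m/2}$. Given $\mb Y_-$, this weight is decreasing in $\Delta$, so it can only lower the conditional mean of $\Delta$. Hence $\E'\Delta\le(1+\E'm)/\alpha_j$, and
$$
0\le\frac{\partial\log\Phi}{\partial\alpha_j}\le\frac\theta2\cdot\frac{1+\E'm}{\alpha_j^2}.
$$
As in \eqref{eq:jensen}, $\theta\E'm/2\le-\log\Phi$. This proves \eqref{eq:self}.

Define $\tilde\Phi$ and $\tilde u$ by replacing every $\alpha_j$ with $\max(\alpha_j,\delta^2K/16)$. Then $\Phi\le\tilde\Phi\le1$. By (F2), $\tilde\Phi=\Phi$ with probability at least $3/4$ for large $K$. By \eqref{eq:self}, the derivative of $\log\tilde u$ in each singular value is $\mathcal O(K^{-3/2})$. So $\log\tilde u$ is a $\Lambda$-Lipschitz function of the common rows, with $\Lambda^2=Cn/K^3$.

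Let $u_0$ be a median of $\tilde u$, and put $\Phi_0=e^{\theta/2-u_0}$ and $\xi=\log(\tilde u/u_0)$. The definition of a median and (F1), applied to $\{\xi<-1\}$, give
$$
\Phi_0/4\le Z(\theta)\le e^{\theta/2-u_0/e}+2e^{-cK^2}.
$$
We know that $Z(\theta)\ge e^{-CH}$, $H=o(K^2)$ and $\theta=o(H)$. Thus the right inequality forces $u_0\le CH$. Finally, $\tilde\Phi=\Phi_0e^{u_0(1-e^\xi)}\le\Phi_0e^{u_0|\xi|}$. By (F1), $\E\tilde\Phi^2\le C\Phi_0^2e^{Cu_0^2\Lambda^2}$, which gives the claim.
\end{IEEEproof}

\subsection{Repairing a Few Small Singular Values}
Let $m_j(\mb X)$ be the sum of $1/\lambda$ over all but the $j$ smallest eigenvalues $\lambda$ of $\mb X^T\mb X$.

\begin{lemma}\label{lem:repair}
Fix $j\ge1$ and $\eps\in(0,1)$. Let $\mb X$ be a fixed matrix with $K$ columns, and draw $n$ new Gaussian rows, where $n,K\ge n_0(j,\eps)$. Each of the following holds with probability at least $1-\eps$.
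\begin{itemize}
\item[(a)] Adding $j$ suitable new rows to $\mb X$ gives an MSE of at most $(1+\eps)m_j(\mb X)+\eps$.
\item[(b)] If $\mb X$ is square and invertible, some $K$ of the old and new rows satisfy the same bound.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Assume $m_j<\infty$. In an eigenbasis, $\mb X^T\mb X\succeq\diag(\mb S^2,\mb 0_j)$, with $\mb S$ diagonal and $\|\mb S^{-1}\|_F^2=m_j$. Split the new rows into blocks $(\mb Y_1\ \mb Y_2)$ of $j$ rows each, where $\mb Y_2$ is $j\times j$. The event $\|\mb Y_2^{-1}\|_F^2\le\eps^2/2$ has a positive probability that depends only on $j$ and $\eps$. So it occurs in some block with probability at least $1-\eps/2$. Add the first such block. The MSE is then at most
$$
\left\|\begin{pmatrix}\mb S&\mb 0\\ \mb Y_1&\mb Y_2\end{pmatrix}^{-1}\right\|_F^2=m_j+\|\mb Y_2^{-1}\|_F^2+\|\mb Y_2^{-1}\mb Y_1\mb S^{-1}\|_F^2 .
$$
The choice of the block did not involve $\mb Y_1$. So the last two terms have total conditional mean at most $\eps^2(1+m_j)/2$, and Markov's inequality proves (a).

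(b) Let $\mb G=\mb X\mb X^T$, and let $e_p$ be the $p$th elementary symmetric polynomial in the eigenvalues of $\mb G^{-1}$. Fix $p\ge j$. Summing over the principal submatrices $\mb G_U$ of order $K-p$ gives
$$
\frac{\sum_U\det\mb G_U\cdot\tr\mb G_U^{-1}}{\sum_U\det\mb G_U}=(p+1)\frac{e_{p+1}}{e_p}\le\frac{p+1}{p+1-j}\,m_j(\mb X).
$$
The inequality holds because each monomial of $e_{p+1}$ occurs at least $p+1-j$ times in $e_p\,m_j$. Hence some $K-p$ rows form a matrix $\mb X'$ with $m_p(\mb X')=\tr\mb G_U^{-1}\le(1+\eps/3)m_j(\mb X)$, provided that $p=p(j,\eps)$ is large. Apply (a) to $\mb X'$ with $p$ and $\eps/3$.
\end{IEEEproof}

\section{Sampling Vectors}
\subsection{The Optimal MSE}

\begin{theorem}\label{th:opt}
Let $\bP$ be Gaussian and assume \eqref{eq:regime}. Then
$$
\max_{K\le L\le N}\left|\frac{\OPT_L}{m^\star(N,K,L)}-1\right|\to0\quad\text{in probability.}
$$
In particular, $\OPT_K=(3\sqrt3/8+o(1))\,K\big/\sqrt{\log\binom NK}$ w.h.p.
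\end{theorem}
\begin{IEEEproof}
In Steps 1--3 we consider one sequence of budgets with $t/h\to\tau<\infty$. Then $t=o(K)$. The ratio $\binom NL/\binom NK$ is a product of $t$ factors in $[c,N/K]$, so $\log\binom NL=(1+o(1))H$. We use the notation of Lemma~\ref{lem:tilt}.

\emph{Step 1: Lower bound.} Take $\gamma>\gamma_\tau$, so that $I>1$. By Markov's inequality and Lemma~\ref{lem:tilt}(ii),
$$
\Pb(m\le\mu K/h)\le e^{\beta\mu H/2}Z(\theta)=e^{-(I+o(1))H}.
$$
A union bound gives $\OPT_L>\mu K/h$ w.h.p. As $\gamma\downarrow\gamma_\tau$, $\mu$ tends to $\varphi(\tau)$.

\emph{Step 2: A good set exists with probability bounded below.} Take $\tau<\gamma<\gamma_\tau$ and a small $\eps>0$ with $I+\beta\eps<1$. Call an $L$-set $\cL$ \emph{good} if
$$
|h\MSE(\cL)/K-\mu|\le\eps\qquad\text{and}\qquad\lambda_{\min}(\mb T(\cL))\ge c_0H/K .
$$
Let $\Sigma$ be the sum of $e^{-\theta\MSE(\cL)/2}$ over the good sets. By Lemma~\ref{lem:tilt}, $\E\Sigma=(1-o(1))\binom NLZ(\theta)$. We split $\E\Sigma^2$ according to the overlap $n$ of the two sets.

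A given set has overlap $n>(1-\delta)K$ with at most $(eN/(2\delta K))^{4\delta K}$ sets. For small fixed $\delta$, this number is at most $e^{\beta\eps H/2}$. Each term of $\Sigma$ is at most $e^{-\beta(\mu-\eps)H/2}$. So these pairs contribute to $\E\Sigma^2/(\E\Sigma)^2$ at most
$$
\frac{e^{\beta\eps H/2}\,e^{-\beta(\mu-\eps)H/2}}{\E\Sigma}=e^{(I+\beta\eps-1+o(1))H}=o(1).
$$
By Lemma~\ref{lem:overlap}, the other pairs contribute at most $C\,\E e^{\kappa n}$. Here $\kappa=CH^2/K^3$, and $n$ is the overlap of two independent uniform $L$-sets. Comparison with sampling with replacement \cite[Theorem 4]{Ho} gives
$$
\E e^{\kappa n}\le\exp\big((e^\kappa-1)L^2/N\big),\qquad \kappa\le C\log^2(eN/K)/K=o(\log N).
$$
If $\kappa\le1$, the exponent is at most $C(K/N)\log^2(eN/K)\le C$. If $\kappa>1$, then $\log N\ge c\sqrt K$ and the exponent is $N^{-1+o(1)}$. Thus $\E\Sigma^2\le C(\E\Sigma)^2$. By the Cauchy--Schwarz inequality, a good set exists with probability at least $c$.

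\emph{Step 3: High probability.} Set aside $\lfloor\sqrt K\rfloor$ rows as a reserve, and let $L'=\max(K,L-\lfloor\log K\rfloor)$. This changes $H$ by a factor $1+o(1)$ and leaves $\tau$ unchanged. Apply Step 2 to the remaining rows with budget $L'$. By (F1), with probability at least $1-\eps$ these rows lie within a constant distance $D$ of a matrix that has a good set $\cL'$.

The singular values of that good submatrix are at least $\sqrt{c_0H/K}\ge c$. By (F2), at most $j=\lceil D^2/(c\eps)^2\rceil$ of them drop below $1-\eps$ times their value when we pass to $\bP(\cL')$. Therefore
$$
m_j(\bP(\cL'))\le(1-\eps)^{-2}(\mu+\eps+o(1))K/h .
$$
The number $j$ does not depend on $K$, and $\cL'$ is chosen without looking at the reserve. If $L-L'\ge j$, apply Lemma~\ref{lem:repair}(a) with the reserve rows. Otherwise $L'=K$ for large $K$, and we apply Lemma~\ref{lem:repair}(b). Add arbitrary rows to reach size $L$. Since $K/h\to\infty$, we get $\OPT_L\le(\mu+C\eps)K/h$ with probability at least $1-2\eps$, where $C$ does not depend on $\eps$. Let $\eps\downarrow0$ and $\gamma\uparrow\gamma_\tau$. With Step 1, this shows that $\OPT_L/m^\star\to1$ in probability.

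\emph{Step 4: Large budgets.} Fix a small $\eps>0$, and let $t\ge\tau_0h$ for a large constant $\tau_0=\tau_0(\eps)$. Use Lemma~\ref{lem:loop} with $z=\eps t^2/L$ and $\theta=\eps tz$. By \eqref{eq:jensen} and (F3), $\bar m+1\le2L/t$. For large $K$ we obtain
$$
K\le\bar m\Big(t+z(\bar m+1)+\frac\theta z+\frac{4z}{3\theta}\Big)\le(1+4\eps)\,t\bar m .
$$
Markov's inequality and \eqref{eq:jensen} now give
$$
\Pb\Big(m\le(1-5\eps)\frac Kt\Big)\le\exp\Big(-\frac{\eps\theta K}{2t}\Big)=\exp\Big(-\frac{\eps^3Kt^2}{2L}\Big)\le e^{-3HL/K}.
$$
The last step uses $Kt/L\ge\min(K,t)/2\ge\tau_0h/2$. We have $\binom NL\le e^H(N/K)^t\le e^{HL/K}$ and $N\le e^H$. So a union bound gives $\OPT_L\ge(1-5\eps)K/t$ for all these budgets w.h.p.

For the upper bound, select the first $L$ rows. By (F3), $\Var m/(\E m)^2\le C/t$. Apply Chebyshev's inequality at $t=\lceil(1+\eps)^i\tau_0h\rceil$ for $i\ge0$, and use monotonicity between these values. W.h.p., $\OPT_L\le(1+3\eps)K/t$ for all $t\ge\tau_0h$. For large $\tau_0$ we also have $1-\eps\le tm^\star/K\le1$ in this range.

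Finally, $\OPT_L$ is monotone in $L$, and $\varphi$ is continuous and positive. Applying Steps 1--3 on a fine finite grid of values of $\tau$ therefore gives uniformity over $t\le\tau_0h$ as well.
\end{IEEEproof}

The next theorem covers random tight frames and prescribed well-conditioned spectra. It shows that, for a generic column space, the denominator $L-K+1$ in \eqref{eq:vol} should be replaced by $h/\varphi(t/h)$.

\begin{theorem}\label{th:haar}
Assume \eqref{eq:regime} and $N=\mathcal O(K)$. Let $\bP=\mb Q\mb B$, where $\mb Q$ is uniformly distributed among $N\times K$ matrices with orthonormal columns, and $\mb B$ is a deterministic $K\times K$ matrix with bounded condition number. For every sequence of budgets $K\le L\le N$, w.h.p.
$$
\OPT_L=(1+o(1))\,\frac{(N-K)\,\varphi(t/h)}h\,\|\bP^\dagger\|_F^2 .
$$
\end{theorem}
\begin{IEEEproof}
Put $\mb M_\cL=(\mb Q(\cL)^T\mb Q(\cL))^{-1}$, $\mb D=K(\mb B\mb B^T)^{-1}/\|\mb B^{-1}\|_F^2$ and $\nu=(N-K)m^\star$. Then $\tr\mb D=K$, $\|\mb D\|\le C$ and $\MSE(\cL)=\|\bP^\dagger\|_F^2\tr(\mb D\mb M_\cL)/K$. We must show that $\min_\cL\tr(\mb D\mb M_\cL)=(1+o(1))\nu$.

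Realize $\mb Q$ through the polar decomposition $\bP_0=\mb Q\mb B_0$ of a Gaussian matrix. The two factors are independent. By (F2) and (F3), w.h.p.\ $\mb B_0$ has bounded condition number and $\|\mb B_0^{-1}\|_F^2=(1+o(1))K/(N-K)$. Define $\mb D_0$ from $\mb B_0$ as above. For each fixed $j$, w.h.p.
\begin{equation}\label{eq:robust}
\min_{|\cL|=L}m_j(\bP_0(\cL))\ge(1-o(1))\,m^\star .
\end{equation}
Otherwise we could append $\lfloor\sqrt K\rfloor$ Gaussian rows and apply Lemma~\ref{lem:repair}(a). Since $m^\star\ge c$, this would contradict Theorem~\ref{th:opt} for the enlarged matrix with budget $L+j$.

Fix a small $\eps>0$. Let $\tilde{\mb M}_\cL$ be $\mb M_\cL$ with its eigenvalues capped at $\delta\nu$. For $\mb O\in SO(K)$, the matrix $\mb Q\mb O$ has the same law as $\mb Q$. The function $\mb O\mapsto\tr(\mb D\mb O^T\tilde{\mb M}_\cL\mb O)$ has mean $\tr\tilde{\mb M}_\cL$ and Lipschitz constant at most $C(\delta\nu\tr\tilde{\mb M}_\cL)^{1/2}$. Apply (F1) and a union bound over at most $2^N$ sets. If $\delta=\delta(\eps)$ is small, then w.h.p.
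\begin{equation}\label{eq:rot}
|\tr(\mb D\tilde{\mb M}_\cL)-\tr\tilde{\mb M}_\cL|\le\eps\,(\nu\tr\tilde{\mb M}_\cL)^{1/2}\qquad\text{for all $L$-sets }\cL,
\end{equation}
and the same holds for $\mb D_0$.

Suppose that $\tr\tilde{\mb M}_\cL\le(1-3\eps)\nu$ for some $\cL$. Then $\mb M_\cL-\tilde{\mb M}_\cL$ has rank at most $j=\lceil1/\delta\rceil$. Weyl's inequalities and \eqref{eq:rot} give
$$
m_j(\bP_0(\cL))\le\tr(\mb B_0^{-2}\tilde{\mb M}_\cL)\le(1-2\eps+o(1))\,m^\star,
$$
contrary to \eqref{eq:robust}. So \eqref{eq:rot} yields $\tr(\mb D\mb M_\cL)\ge\tr(\mb D\tilde{\mb M}_\cL)\ge(1-4\eps)\nu$ for all $\cL$.

Conversely, let $\cL$ be optimal for $\bP_0$. By Theorem~\ref{th:opt} and \eqref{eq:robust} with $j=1$, the largest eigenvalue of $\mb B_0^{-1}\mb M_\cL\mb B_0^{-1}$ is $o(m^\star)$. Hence $\|\mb M_\cL\|=o(\nu)$ and $\tilde{\mb M}_\cL=\mb M_\cL$. Using \eqref{eq:rot} for $\mb D_0$ and then for $\mb D$ gives $\tr(\mb D\mb M_\cL)\le(1+3\eps)\nu$.
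\end{IEEEproof}

\subsection{Approximation Factor of FFW and of the FP Minimizer}
The selected rows depend on the whole matrix, so (F3) does not apply to them. We instead construct deformations of the matrix that move the small eigenvalues of the selected submatrix in either direction without changing the selection.

\begin{theorem}\label{th:fp}
Let $\bP$ be Gaussian, and assume \eqref{eq:regime} and $N=\mathcal O(K)$. Let $\hat m$ be the MSE of FFW or of the FP minimizer with budget $L$.
\begin{itemize}
\item[(i)] If $t\to\infty$, then $t\hat m/K\to1$ in probability.
\item[(ii)] For all $t\ge0$ and $0<\delta\le1/4$, $\Pb(\hat m\le\delta K/(t+1))\le C\sqrt\delta+o(1)$, with $C$ independent of $t$ and $\delta$.
\end{itemize}
Consequently, if $t/h\to\tau\in(0,\infty)$, then $\hat m/\OPT_L\to1/(\tau\varphi(\tau))>1$ in probability. This ratio tends to $1$ if and only if $t/\sqrt K\to\infty$. For $t=\mathcal O(\sqrt K)$, it is at least of order $\sqrt K/(t+1)$ in probability.
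\end{theorem}
\begin{IEEEproof}
Write $G_{ik}=\langle\bp_i,\bp_k\rangle$. W.h.p.
\begin{equation}\label{eq:typical}
\|\bP\|^2\le CK,\qquad \min_iG_{ii}\ge cK,\qquad \sum_i(G_{ii}-K)^2\le CK^2,\qquad \max_j\sum_{k\ne j}G_{jk}^4\le CK^3 .
\end{equation}
The first three bounds follow from (F2) and Chebyshev's inequality. For the last, condition on $\bp_j$. The sum is then $G_{jj}^2$ times a sum of $N-1$ independent fourth powers of standard normals, which exceeds $4N$ with probability $\mathcal O(N^{-2})$.

A perturbation of $\bP$ of Frobenius norm at most $1$ changes $(G_{ik})$ by $\mathcal O(\sqrt K)$ in Frobenius norm. So it preserves \eqref{eq:typical} with other constants. We can therefore fix a smooth function $\zeta(\bP)\in[0,1]$ such that $\zeta=1$ w.h.p., $\|\nabla\zeta\|_F\le C$, and \eqref{eq:typical} holds on its support. The estimates below are made on this support.

\emph{Step 1: Two vector fields that preserve the selection.} Both samplers minimize a function $J$ over $L$-sets. It is $J(\cL)=\tr(\mb T(\cL)\mb T(\cN))$ for FFW and $J=\FP$ for the FP minimizer. Fix $\cL$, and put $\mb T=\mb T(\cL)$, $m=\tr\mb T^{-1}$ and $w_i=\|\mb T^{-1}\bp_i\|$ for $i\in\cL$. Then $\sum_iw_i^2=m\ge c$.

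For a competing set $\cL'$, let $\cA=\cL\setminus\cL'$ and $\cB=\cL'\setminus\cL$. Put $d=|\cA|$, $\mb A=\mb T(\cA)$, $\mb B=\mb T(\cB)$ and $w(\cA)=\sum_{i\in\cA}w_i$. Then
$$
f:=J(\cL')-J(\cL)=\tr((\mb B-\mb A)\mb P)=\sum_{j\in\cB}\sum_kq_kG_{jk}^2-\sum_{i\in\cA}\sum_kq_kG_{ik}^2,
$$
where $\mb P=\sum_kq_k\bp_k\bp_k^T$. For FFW, all $q_k$ equal $1$, and we set $q=1$. For the FP minimizer, $q_k=1_{k\in\cL}+1_{k\in\cL'}$, and we set $q=2$. Consider three vector fields that move only the rows in $\cL$.

Along $V_1:\dot\bp_i=\mb T^{-1}\bp_i$, we have $\dot{\mb T}=2\mb I$ and $\dot{\mb P}=2q\mb I-(q-1)\dot{\mb A}$. The nuclear norm of $\dot{\mb A}$ is at most $C\sqrt K\,w(\cA)$. Hence
$$
|\dot f|\le CK^{3/2}w(\cA)+CKd .
$$
Along $V_2:\dot\bp_i=-w_i\bp_i$, no $G_{ik}^2$ increases. Keep only the diagonal terms of the sum over $\cA$, and apply the Cauchy--Schwarz inequality to the sum over $\cB$. This gives
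$$
\dot f\ge4\sum_{i\in\cA}w_iG_{ii}^2-4\sum_{j\in\cB}\sum_{k\in\cL}w_kG_{jk}^2\ge cK^2w(\cA)-CK^{3/2}d\sqrt m .
$$
Along $V_3:\dot\bp_i=-\bp_i$, the quantity $\dot f+2qf$ equals $2\tr(\mb B\,\mb T(\cN\setminus\cL))+2\tr(\mb A\mb T)$ for FFW. It equals $4\tr(\mb B\,\mb T(\cL'))$ for the FP minimizer. In both cases it is at least $2\tr\mb B^2$, so
$$
\dot f\ge cK^2d-4|f| .
$$
Choose a large constant $a$ and then a large constant $b$, and define
$$
V^\pm=\pm V_1+\frac a{\sqrt K}V_2+\frac{b\sqrt m}KV_3 .
$$
The three estimates give $\dot f\ge-4b\sqrt m\,|f|/K$ along both fields, for every $\cL'$.

Let $\chi\ge0$ be smooth with compact support in $[0,\infty)$. The fields $U^\pm=\zeta\chi(m)V^\pm$ are smooth and compactly supported. By Gronwall's inequality, their forward flows preserve each inequality $f\ge0$. So they map the region $\Omega_\cL$ where $\cL$ minimizes $J$ into itself, and the Gaussian measure of the image is at most that of $\Omega_\cL$. Differentiating at time zero gives
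\begin{equation}\label{eq:inward}
\E\big[1_{\Omega_\cL}\Div U^\pm\big]\le0,\qquad \Div U:=\dv U-\langle U,\bP\rangle .
\end{equation}

\emph{Step 2: The divergence.} By \eqref{eq:div} with $z=0$, $\Div V_1=(t-1)m-K$. Also $\|V_1\|_F=\sqrt m$, and $|\dot m|=2\tr\mb T^{-2}\le2m^2$ along $V_1$.

The rest of $V^\pm$ is the field $\dot\bp_i=-v_i\bp_i$ with $v_i=aw_i/\sqrt K+b\sqrt m/K$. Here $\|v\|\le C\sqrt{m/K}$. Let $\partial_i$ denote differentiation under dilation of row $i$. Then $\partial_im=-2w_i^2$. The Sherman--Morrison formula gives $\partial_iw_i=(1-2\bp_i^T\mb T^{-1}\bp_i)w_i$, where $0\le\bp_i^T\mb T^{-1}\bp_i\le1$. Hence $|\partial_iv_i|\le v_i$. By \eqref{eq:typical}, $\Div$ of this field is
$$
\sum_{i\in\cL}\big(v_i(G_{ii}-K)-\partial_iv_i\big)=\mathcal O(\sqrt{Km}).
$$
Its Frobenius norm is $\mathcal O(\sqrt m)$, and along it $|\dot m|=2\sum_iv_iw_i^2\le Cm^2$.

Ties in $J$ have probability zero, so the regions $\Omega_\cL$ partition the space up to a null set. Expand $\Div U^\pm$ by the product rule and sum \eqref{eq:inward} over $\cL$. Using both signs, we obtain
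\begin{equation}\label{eq:stein}
\Big|\E\big[\zeta\,\chi(\hat m)\big((t-1)\hat m-K\big)\big]\Big|\le C\sup_{x>0}\big\{\chi(x)\sqrt{Kx}+x^2|\chi'(x)|\big\}.
\end{equation}

\emph{Step 3: Test functions.} For (ii), let $x_0=\delta K/(t+1)$. Take $0\le\chi\le1$ equal to $1$ on $[0,x_0]$ and to $0$ beyond $2x_0$, with $|\chi'|\le2/x_0$. On its support, $K-(t-1)x\ge K/2$. The right side of \eqref{eq:stein} is at most $CK\sqrt\delta$, which proves (ii).

For (i), let $x_0=K/(t-1)$ and fix $\eps\in(0,1)$. For the lower tail, take $0\le\chi\le1$ equal to $1$ on $[0,(1-\eps)x_0]$ and to $0$ beyond $(1-\eps/2)x_0$. For the upper tail, take $0\le\chi(x)\le x_0/x$, supported in $[(1+\eps/2)x_0,2x_1]$ and equal to $x_0/x$ on $[(1+\eps)x_0,x_1]$. In both cases $\chi$ can be chosen so that the right side of \eqref{eq:stein} is at most $C(\eps)K/\sqrt t$, uniformly in $x_1$. The function $\chi(x)((t-1)x-K)$ has a constant sign, and its absolute value is at least $\eps K/2$ on the stated interval. Letting $x_1\to\infty$ gives
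$$
\Pb(|\hat m/x_0-1|>\eps)\le C(\eps)/\sqrt t+o(1).
$$
This proves (i). The remaining claims follow from Theorem~\ref{th:opt}, since $h$ is of order $\sqrt K$.
\end{IEEEproof}

By (F3), a fixed set of $L$ rows also has error $(1+o(1))K/t$ when $t\to\infty$. So on Gaussian matrices, minimizing the FP exactly gains nothing at leading order. The theorem concerns the FP as posed in \cite{FFW}. It does not cover greedy deletion or the row normalization suggested in \cite{RCV}.

\subsection{An Algorithm for Budgets Close to $K$}
The next algorithm applies the pivoting rule of Businger and Golub \cite{BG} to the last few rows only. Its cost is $\mathcal O(NK^2)$, the same as that of FFW.

\begin{algorithm}[H]
\caption{Pivoting on Disjoint Groups}\label{alg}
{\bf Input:} $\bP\in\mathbb R^{N\times K}$; $L\ge K$

1: Set $p=\lceil2\log N\rceil$ and $\cL=\{1,\dots,K-p\}$.

2: Form $p$ fixed disjoint groups of $n=\lfloor(N-K)/p\rfloor$ rows outside $\cL$.

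3: For each group in turn, add to $\cL$ its row farthest from the span of the rows in $\cL$.

4: {\bf Return:} $\cL$ together with any $L-K$ further rows.
\end{algorithm}

\begin{theorem}\label{th:alg}
For Gaussian $\bP$ under \eqref{eq:regime}, the expected MSE of Algorithm~\ref{alg} is at most $(e/2+o(1))K/\log N$.
\end{theorem}
\begin{IEEEproof}
Let $\mb X$ hold the rows chosen so far. After Step 1, (F3) applied to $\mb X^T$ gives $\E(1+\|\mb X^\dagger\|_F^2)=(K-1)/(p-1)$. Adding a row $\bp$ at distance $\rho$ from the span increases $\|\mb X^\dagger\|_F^2$ by $(1+\|(\mb X^\dagger)^T\bp\|^2)/\rho^2$. The numerator depends only on the component of $\bp$ in the span, which is independent of all the distances. So each group multiplies the mean of $1+\|\mb X^\dagger\|_F^2$ by $1+\E\rho^{-2}$.

The variable $\rho^2$ dominates the maximum of $n$ independent squared standard normals. If $F$ is the distribution function of one of them, then
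$$
\E\rho^{-2}\le\int_0^\infty F(x)^nx^{-2}\,dx=\frac{1+o(1)}{2\log n}.
$$
Since $\log n=(1+o(1))\log N$, the product of the $p$ factors is at most $e+o(1)$.
\end{IEEEproof}

For $N=\mathcal O(K)$ and $t=o(\log K)$, Theorem~\ref{th:fp}(ii) shows that Algorithm~\ref{alg} beats FFW and the FP minimizer by an unbounded factor.

\section{Sampling Tensors}\label{sec:tensor}
Fix $R\ge2$, and let each $\bP_r$ be Gaussian with $(N_r,K_r)$ satisfying \eqref{eq:regime}. The excess budget is now $t=L-\sum_rK_r$.

\begin{theorem}\label{th:tensor}
W.h.p., for all feasible $L$, the smallest MSE of a Kronecker-structured sampler is
\begin{equation}\label{eq:tensor}
(1+o(1))\min\Big\{\prod_{r=1}^Rm^\star(N_r,K_r,L_r):\ \sum_rL_r=L,\ K_r\le L_r\le N_r\Big\}.
\end{equation}
Suppose further that all $N_r$ and $K_r$ are of the same order $k$. Consider either of the following samplers:
\begin{itemize}
\item[(a)] FFW, when $N_1\ge(1+\eta)N_r$ for all $r\ge2$ and $t\le N_1-K_1$;
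\item[(b)] the FP minimizer, when $t=0$ or $\eta k\le t\le(1-\eta)\min_r(N_r-K_r)$.
\end{itemize}
For every $\eps>0$ there is $\delta>0$ such that, with probability at least $1-\eps-o(1)$, its approximation factor is at least
$$
\delta\,\frac{(t+\sqrt k)^R}{t+1}\ \ge\ \delta\,k^{(R-1)/2}.
$$
\end{theorem}
\begin{IEEEproof}
The MSE factorizes over the modes, and Theorem~\ref{th:opt} is uniform in the budget. This gives \eqref{eq:tensor}. Splitting $t$ in proportion to the numbers $N_r-K_r$ shows that \eqref{eq:tensor} is $\mathcal O(k^R/(t+\sqrt k)^R)$.

It suffices to show that, w.h.p., the sampler gives the whole excess to one mode. There are at most $R$ such allocations, and for each of them the sampler acts in every mode as its vector version. Theorem~\ref{th:fp}(ii) and a union bound then give an MSE of at least $c(\eps)k^R/(t+1)$ with the required probability.

(a) In mode $r$, the score $d_n$ is $\|\bp_n\|^4$ plus $\|\bp_n\|^2$ times a $\chi^2_{N_r-1}$ variable. W.h.p.\ it equals $(1+o(1))K_r(K_r+N_r)$ for all $n$. So all normalized scores of mode $r$ are $(1+o(1))/N_r$, and the whole excess goes to mode $1$.

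(b) The case $t=0$ is immediate, so let $t\ge\eta k$. Consider one mode and drop its index. The Schatten norm $\FP(\cL)^{1/4}$ is $1$-Lipschitz, and $\E\FP(\cL)=Kx(K+x+1)$ for $x=|\cL|$. By (F1) and a union bound, w.h.p.
\begin{equation}\label{eq:fpunif}
\FP(\cL)=(1+o(1))\,Kx(K+x)\qquad\text{for all $\cL$ with }x\ge ck .
\end{equation}
W.h.p., all $\|\bp_i\|^2$ also equal $(1+o(1))K$. For a feasible $\cL$, both $x$ and $N-x$ are at least $ck$. Applying \eqref{eq:fpunif} to $\cL$, $\cN\setminus\cL$ and $\cN$ gives $\tr(\mb T(\cL)\mb T(\cN\setminus\cL))=(1+o(1))Kx(N-x)$. It follows that deleting a uniformly random row lowers the FP by $(1+o(1))K(K+2x)$ on average, and adding one raises it by $(1+o(1))K(K+2x)$ on average.

Put $\ell_r(x)=\log(x(K_r+x))$. In mode $r$, some deletion lowers $\log\FP$ by at least $(1-o(1))\ell_r'(L_r)$. Some addition raises it by at most $(1+o(1))\ell_r'(L_r)$. Let $r$ be a mode to which the minimizer gives an excess of at least $t/R$, and suppose that another mode $r'$ also has a positive excess. Moving one sensor in either direction cannot lower the FP, so $\ell_r'(L_r)=(1+o(1))\ell_{r'}'(L_{r'})$.

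Now move $\lfloor t/R\rfloor$ sensors from $r$ to $r'$, which is feasible. The first-order change in $\ell_r+\ell_{r'}$ is $o(1)$, and both second derivatives are at most $-c/k^2$. So $\ell_r+\ell_{r'}$ drops by a positive constant. By \eqref{eq:fpunif}, this contradicts minimality.
\end{IEEEproof}

When $t$ is of order $k$, the optimal MSE is bounded, while these samplers have an MSE at least of order $k^{R-1}$. The loss can be reduced by imposing larger minimum budgets in each mode, as allowed in \cite{LXZ}. By Theorem~\ref{th:fp}, selection within a mode of prescribed budget is asymptotically optimal exactly when $L_r-K_r\gg\sqrt{K_r}$.

\section{Numerical Values}
Table~\ref{tab} evaluates \eqref{eq:muI} and \eqref{eq:phi}. The entries are values of the limiting formulas, not simulation results. At $L=K$, the best selection is as accurate as a fixed selection with about $1.54\sqrt H$ additional sensors.

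\begin{table}[h]
\centering
\caption{Optimal MSE and limiting approximation factor for vector signals}\label{tab}
\begin{tabular}{lcccccc}
\hline\hline
$\tau=(L-K)/\sqrt H$ & 0 & 0.5 & 1 & 2 & 5 & 10\\
\hline
Optimal MSE in units of $K/\sqrt H$ & 0.650 & 0.467 & 0.371 & 0.266 & 0.146 & 0.084\\
Factor of FFW and of the FP minimizer & $\infty$ & 4.28 & 2.70 & 1.88 & 1.37 & 1.19\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the optimal MSE of sampling vectors and tensors with Gaussian factor matrices at every budget, and extended the vector formula to generic well-conditioned matrices. Selection improves the error at leading order precisely when $L-K=\mathcal O(\sqrt H)$. For $N$ proportional to $K$, FFW and the FP minimizer are asymptotically optimal for vectors outside this window and capture none of the leading-order improvement inside it. For tensors they can lose a polynomial factor even under linear oversampling. The proof of Theorem~\ref{th:opt} does not give an efficient algorithm. At $L=K$ and $N=\mathcal O(K)$, it remains open whether polynomial time suffices to move from the error $K/\log K$ of Algorithm~\ref{alg} toward the optimal order $\sqrt K$.

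\end{document}
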